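# What a Concave-Convex Decomposition Is Worth: The Deterministic Complexity of Non-Convex Regularized Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many non-convex risks in machine learning are differences of convex functions. Some optimizers, such as the concave-convex procedure, ask the user for the decomposition. Others, such as non-convex bundle methods, treat the risk as a black box. We determine how much a deterministic method gains from knowing the decomposition. Let $N_0$ be the order of the number of oracle calls with which randomized methods find a Goldstein stationary point. Let $\Lambda/G$ be the size of the concave part relative to the Lipschitz constant of the risk. We give a deterministic limited memory method that evaluates the concave part and needs $O(N_0\log(2\Lambda/G))$ calls in any dimension, so that even an exponentially wasteful decomposition is useful. Without the decomposition, we prove that the deterministic complexity is $N_0\Lambda/G$, up to the square root of a logarithm of the accuracy. This holds with or without a quadratic regularizer, and for every local oracle. For large $\Lambda/G$, the logarithm in the first bound cannot be removed. The main tool is an interpolation theorem for convex functions with prescribed kinks, which we prove by a martingale argument.

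**Keywords:** optimization, non-convex, non-smooth, difference of convex functions, bundle method, oracle complexity

## 1. Introduction

Training a model often amounts to solving

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w),\tag{1}$$

where the risk $R$ is Lipschitz but neither smooth nor convex. For transductive SVMs, ramp losses and large margin models with latent variables, $R$ is a difference of convex (DC) functions: there is a convex $h$ such that $R+h$ is convex. We call $-h$ the concave part.

Two kinds of deterministic methods are used for such problems. The concave-convex procedure (CCCP) of Yuille and Rangarajan (2003) and DC programming (Pham Dinh and Le Thi, 1997) need $h$ explicitly. Non-convex bundle methods (Kiwiel, 1985) need only values and subgradients of $f$.

Do and Artières (2012) argued for the second kind. They observed that deriving $h$ takes work for every new model, and that some decompositions are of little use. Their non-convex regularized bundle method (NRBM) was designed as a generic and fast replacement, and it outperformed CCCP in their experiments. They left its convergence theory incomplete. Their program raises a question that does not depend on any one algorithm: *can a deterministic method that never sees the decomposition be as fast as one that does?*

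We answer this question for the task of finding a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein. Let $G$ be the Lipschitz constant of $R$ and let $\Delta$ bound the initial suboptimality. Let $\Lambda\ge G$ bound the variation of the subgradients of $h$ over distance $\delta$. Set

$$N_0=\frac{\Delta G^2}{\delta\varepsilon^3}.$$

Randomized black-box methods need $O(N_0)$ calls, whatever $\Lambda$ is (Cutkosky et al., 2023). Table 1 gives our results for deterministic methods.

| Information available | Upper bound | Lower bound |
|---|---|---|
| $f$ and $h$ | $N_0\log(2\Lambda/G)$ (Theorem 1) | $N_0\log(\Lambda/G)$ (Theorem 4) |
| $f$ only | $N_0\,\Lambda/G$ (Theorem 1) | $N_0\,\dfrac{\Lambda/G}{\sqrt{\log(G/\varepsilon)}}$ (Theorem 3) |

Table 1: Oracle calls of deterministic methods, up to absolute constants. The theorems give the parameter ranges.

The answer is therefore no. A decomposition turns a linear dependence on $\Lambda/G$ into a logarithmic one, and up to this logarithm it is a substitute for randomness. Its quality matters very little, provided it is used to guide a line search.

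The closest earlier result is the deterministic black-box bound $O(N_0\Lambda/\varepsilon)$ of Kong and Lewis (2022). They also showed that a single line search can have a cost linear in the non-convexity. This does not bound the cost of a whole algorithm, which may spread that cost over many searches, as ours does. The difficulty in Theorem 3 is that one convex function $h$ must account for all the misleading answers of a run. We resolve it with Theorem 2, which shows that $n$ unit kinks in successively new directions fit into a convex function with Lipschitz constant $O(\sqrt{\log n})$.

Section 2 gives background, and shows that NRBM itself can fail to reach a stationary point. Section 3 presents our method and Section 4 analyzes it. Section 5 proves the lower bounds.

## 2. Background on Stationarity, Decompositions and Bundle Methods

We first fix the computational model, then review the two families of methods and the known bounds.

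### 2.1 Stationarity and Oracles

We write $\partial f$ for the Clarke subdifferential (Clarke, 1990), $B(w,\delta)$ for the closed ball, and $y_+=\max(y,0)$. Following Goldstein (1977) and Zhang et al. (2020), a point $w$ is **$(\delta,\varepsilon)$-stationary** if

$$\operatorname{conv}\bigcup_{w'\in B(w,\delta)}\partial f(w')$$

contains a vector of norm at most $\varepsilon$.

At a query $w$, the **black-box oracle** returns $f(w)$ and an arbitrary element of $\partial f(w)$. The **decomposition oracle** also returns $h(w)$ and an element of $\partial h(w)$. A deterministic algorithm chooses each query, and its output, as an arbitrary function of the earlier answers and of the problem parameters.

### 2.2 Methods That Use a Decomposition

CCCP linearizes $h$ at the current point and minimizes the resulting convex upper bound on $f$. Adding a large convex function to $h$ leaves $f$ unchanged but shortens these steps, so CCCP is sensitive to the choice of $h$. In the non-smooth case its limit points need not be Clarke stationary. Bundle methods that use both components and do target Clarke stationarity have been developed (Joki et al., 2018).

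Poor decompositions are often easy to obtain. For a piecewise linear program, rules such as

$$\max(g_1-h_1,\;g_2-h_2)=\max(g_1+h_2,\;g_2+h_1)-(h_1+h_2)$$

evaluate a valid $h$ together with the function (Griewank and Walther, 2020). The resulting $\Lambda$ may grow exponentially with the depth of the program. This is why the dependence on $\Lambda/G$ matters.

### 2.3 The Non-Convex Regularized Bundle Method

NRBM keeps cutting planes of $R$. It stops when the gap between the best observed value $f(w^*)$ and the minimum of its regularized model is small. At a trial point $w_t$ that does not improve on $w^*$, with subgradient $a$, the offset of the new plane must lie between

$$L_t=f(w^*)-\tfrac\lambda2\|w_t\|^2-\langle a,w_t\rangle
\quad\text{and}\quad
U_t=R(w^*)-\langle a,w^*\rangle-\tfrac\lambda2\|w_t-w^*\|^2 .$$

If $L_t>U_t$, a step called NullStep2 replaces $a$ by $-\lambda w^*$ and uses the corresponding value of $L_t$ as the offset. Do and Artières (2012) obtain stationarity under the assumption that this happens finitely often. The assumption cannot be dropped.

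**Proposition 1** *There is a Lipschitz DC risk on $\mathbb R^2$ on which NRBM, run without discarding planes, drives its gap to zero while its best point stays at a non-stationary point.*

**Proof** Let $\lambda=1$ and $R(x,y)=\max(-x,\,y-\omega(x))$. Here $\omega(x)=x^2/4$ on $[-1,1]$, continued by its tangent lines. Start at $w_1=0$ with the subgradient $(-1,0)$, so that $w_2=(1,0)$.

Suppose $w^*=0$ and $w_t=(x_t,0)$ with $0<x_t\le1$. Then $f(w_t)=x_t^2/4>f(0)$ and $a=(-x_t/2,1)$. The raw offset $x_t^2/4$ exceeds $U_t=-x_t^2/2$, and $L_t=0>U_t$. So NullStep2 adds the constant plane $-x_t^2/2$.

By induction the model is $\frac12\|w\|^2+\max(-x,-x_t^2/2)$, because older and aggregated planes lie below this maximum. Its minimizer is $(x_{t+1},0)$ with $x_{t+1}=x_t^2/2$, and the gap is at most $x_{t+1}\to0$. However, $\partial f(0)=\operatorname{conv}\{(-1,0),(0,1)\}$ does not contain $0$. ■

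### 2.4 Known Complexity Bounds

For general Lipschitz functions, randomized methods reach the rate $N_0$ (Zhang et al., 2020; Davis et al., 2022; Cutkosky et al., 2023). Kornowski (2026a) proved a matching lower bound for zero-respecting algorithms. Li and Pan (2026) settled the related weakly convex problem.

Deterministic methods have no dimension-free rate on Lipschitz functions (Jordan et al., 2023; Tian and So, 2024). In fact they need a number of calls exponential in the dimension (Kornowski, 2026b; Ding and Yuan, 2026).

Positive deterministic results use more structure. For smooth or weakly convex functions, bisection finds a useful subgradient at a cost logarithmic in the curvature (Davis et al., 2022; Jordan et al., 2023). In our terms this is the case of a known quadratic $h$. The bound of Kong and Lewis (2022) covers non-smooth $h$. It uses a directional subgradient oracle, and it requires the DC property only along line segments.

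### 2.5 Conclusion

These results leave open whether the logarithmic cost comes from the smoothness of $h$ or from knowing $h$. We show that it comes from knowing $h$.

## 3. A Limited Memory Method Guided by the Concave Part

Like a limited memory bundle method, our algorithm keeps a center and one aggregate of past subgradients. It uses $h$ only to choose where the next subgradient is computed.

### 3.1 Line Search

Fix a power of two $n\ge1$ and define

$$\Psi(w,v)=f(w)+h(w)-h(w+v/n).\tag{2}$$

This is the objective with its concave part evaluated slightly ahead of its convex part.

The procedure $\mathrm{Search}(w,v)$ works on the grid $z_i=w+iv/n$. It starts from the index interval $[0,n]$ and repeatedly keeps the half over which $\Psi(z_i,v)$ has the larger increment. When the interval is $[i-1,i]$, it returns $z_i$. Including a subgradient of $f$ at $z_i$, this costs at most $2\log_2n+4$ calls.

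### 3.2 Sketch of Algorithm

**Algorithm 1**

1. **Input:** $\delta,\varepsilon,n,T$. Set $c=0$ and $\eta=\delta/(\varepsilon T^2)$.
2. Start a round: $w_0=c$, $s_0=0$, $v_0=0$.
3. **For** $t=1,\dots,T$:
   - compute $y_t=\mathrm{Search}(w_{t-1},v_{t-1})$ and $a_t\in\partial f(y_t)$;
   - set $w_t=w_{t-1}+v_{t-1}$, $\;s_t=s_{t-1}+a_t$ and $v_t=-\eta s_t$;
   - **if** $\|s_t\|>\varepsilon T$, set $c=w_t$ and go to step 2 (*descent step*).
4. **Return** $c$.

The outer iteration is a restarted momentum scheme. It follows the online-to-non-convex conversion of Cutkosky et al. (2023), who draw $y_t$ at random on the segment. See also Li and Lin (2023) for restarted momentum on smooth functions, and Ji and Yuan (2026) for a derandomization on weakly convex functions. Our addition is the search on (2).

### 3.3 Variants

**Black box.** For $n=1$ the search returns $w+v$ without evaluating $\Psi$. The method then makes one black-box call per iteration.

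**Unknown $\Lambda$.** Fix $T=\lceil64G^2/\varepsilon^2\rceil$ and start with $n=2$. Whenever a descent step fails to decrease $f$ by $\delta\varepsilon/4$, discard the round and replace $n$ by $n^2$. By Lemma 2 below, this stops once $n\ge\Lambda/G$. The costs of the discarded rounds are bounded by a geometric series, so Theorem 1(a) still holds up to a constant.

## 4. Convergence Analysis

We analyze both choices of $n$ with the same argument.

### 4.1 Assumptions

Throughout, $0<\varepsilon\le G\le\Lambda$, $\;\Delta\ge\delta\varepsilon$ and $0\le\lambda\delta\le\varepsilon$.

- **A1:** $R$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$.
- **A2:** $h$ and $R+h$ are convex on $\mathbb R^D$, and $\|q-q'\|\le\Lambda$ whenever $q\in\partial h(w)$, $q'\in\partial h(w')$ and $\|w-w'\|\le\delta$.

The bound in A2 holds, for example, if $h$ is $\Lambda/2$-Lipschitz or if $h=\frac{\Lambda}{2\delta}\|w\|^2$.

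### 4.2 Main Results

The first lemma is a one-sided mean value inequality that holds for every choice of subgradient.

**Lemma 1** *If $y=\mathrm{Search}(w,v)$ and $a\in\partial f(y)$, then $\langle a,v\rangle\ge\Psi(w+v,v)-\Psi(w,v)$.*

**Proof** Let $y=z_i$ and let $g=f+h$, which is convex. By the Clarke sum rule, $a=p-q$ with $p\in\partial g(z_i)$ and $q\in\partial h(z_i)$. Hence

$$\Psi(z_i,v)-\Psi(z_{i-1},v)=[g(z_i)-g(z_{i-1})]-[h(z_{i+1})-h(z_i)]\le\langle p-q,\,v/n\rangle .$$

Each bisection keeps an increment at least half as large as the previous one. So the left side is at least $(\Psi(z_n,v)-\Psi(z_0,v))/n$. ■

**Lemma 2** *Let $T\ge32G(G+\Lambda/n)/\varepsilon^2$ and $f(c)\le f(0)$. A round started at $c$ either returns a $(\delta,\varepsilon)$-stationary point or makes a descent step that decreases $f$ by at least $\delta\varepsilon/4$.*

**Proof** Every velocity used in the round has norm at most $\delta/T$, and $v_0=0$. So all points used in the round lie in $B(c,\delta)$. If the round returns, the average $s_T/T$ certifies stationarity.

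Suppose that it makes a descent step at time $\tau$. From $f(c)\le f(0)$ we get $\lambda\|c\|\le2G$, hence $\|a_t\|\le4G$. Subtracting a linear function from $h$ does not affect the search. We may therefore assume $0\in\partial h(c)$, and then $h$ is $\Lambda$-Lipschitz on $B(c,\delta)$.

Summing Lemma 1 and using $\Psi(c,0)=f(c)$ gives

$$\begin{aligned}
\sum_{t=1}^\tau\langle a_t,v_{t-1}\rangle
&\ge\Psi(w_\tau,v_{\tau-1})-f(c)+\sum_{t=1}^{\tau-1}\big[\Psi(w_t,v_{t-1})-\Psi(w_t,v_t)\big]\\
&\ge f(w_\tau)-f(c)-\frac\Lambda n\Big(\|v_{\tau-1}\|+\sum_{t=1}^{\tau-1}\|v_t-v_{t-1}\|\Big)\\
&\ge f(w_\tau)-f(c)-8\eta TG\Lambda/n .
\end{aligned}$$

The left side equals $-\frac\eta2\big(\|s_\tau\|^2-\sum_t\|a_t\|^2\big)$, which is at most $-\frac\eta2(\varepsilon^2T^2-16TG^2)$. Therefore

$$f(w_\tau)-f(c)\le-\frac{\eta T}2\big(\varepsilon^2T-16G(G+\Lambda/n)\big)\le-\frac{\eta\varepsilon^2T^2}4=-\frac{\delta\varepsilon}4 .\qquad■$$

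**Theorem 1** *Under A1 and A2, Algorithm 1 with $T=\lceil32G(G+\Lambda/n)/\varepsilon^2\rceil$ returns a $(\delta,\varepsilon)$-stationary point after at most*

*(a) $650\,N_0\,(3+\log_2(\Lambda/G))$ calls to the decomposition oracle, if $n=2^{\lceil\log_2(\Lambda/G)\rceil}$;*

*(b) $325\,N_0\,\Lambda/G$ calls to the black-box oracle, if $n=1$.*

**Proof** By Lemma 2 there are at most $1+4\Delta/(\delta\varepsilon)\le5\Delta/(\delta\varepsilon)$ rounds. In case (a), $T\le65G^2/\varepsilon^2$ and an iteration costs at most $2\log_2(\Lambda/G)+6$ calls. In case (b), $T\le65G\Lambda/\varepsilon^2$ and an iteration costs one call. ■

Part (a) uses only the values of $h$. It requires no smoothness of either component.

## 5. Lower Bounds

Both lower bounds use a resisting oracle. A smooth chain forces the algorithm to discover about $\Delta/(\delta\varepsilon)$ directions, one after another. Each direction is hidden behind about $G^2/\varepsilon^2$ stages of misleading gradients, and each stage lasts $K$ queries. The two oracles differ in how large $K$ can be.

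### 5.1 Assumptions and a Common Chain

In this section we also assume

$$\varepsilon\le c_0G,\qquad \delta\varepsilon/c_0\le\Delta\le G^2\delta/\varepsilon,\tag{3}$$

where $c_0>0$ is a sufficiently small absolute constant. Up to constants, this is the range considered by Kornowski (2026a), whose construction also has two levels.

Our outer chain is a variant of the one of Carmon et al. (2020). Fix smooth, odd, nondecreasing functions $\sigma$ and $\phi$ with the following properties:

- $\sigma=0$ on $[-1,1]$ and $\sigma=1$ on $[2,\infty)$;
- $\phi(x)=x$ on $[-4,4]$, $\;|\phi|\le5$, and $\phi$ is constant on $[5,\infty)$.

With the convention $x_0=3$, let

$$P(x)=\sum_{j=1}^M\big[5\sigma(x_{j-1})+|\sigma(x_{j-1})|\,\phi(x_j)\big],\qquad x\in\mathbb R^M.$$

Let $\Omega$ be the convex function on $\mathbb R$ with $\Omega(0)=\Omega'(0)=0$ and $\Omega''=\mathbf 1_{[-5,5]}$.

**Lemma 3** *There is an absolute constant $C_0\ge1$ such that:*

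1. *$|P|\le10M$ and $0\le\partial_jP\le C_0$. Moreover $\partial_jP\ge1$ if $|x_{j-1}|\ge2$ and $|x_j|\le4$.*
2. *If $|x_i|\le1$ for all $i\ge j$, then $\partial_jP=|\sigma(x_{j-1})|$ and $\partial_iP=0$ for $i>j$.*
3. *$\|\nabla^2P\|\le C_0$, and $C_0\sum_j\Omega(x_j)-P(x)$ is convex.*

**Proof** The function $|\sigma|$ is smooth, and

$$\partial_jP=|\sigma(x_{j-1})|\,\phi'(x_j)+\sigma'(x_j)\big(5+\operatorname{sign}(x_j)\phi(x_{j+1})\big),$$

where the second term is absent for $j=M$. Both terms are nonnegative, and items 1 and 2 follow. The Hessian is tridiagonal with bounded entries, and its $j$th row and column vanish when $|x_j|>5$. This gives item 3. ■

To handle the regularizer we use a theorem of Benyamini and Sternfeld (1983): *in every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.* We apply it in $\ell_2$ and extend the retraction by $z/\|z\|$ outside the ball. This gives an absolute constant $L$ and an $L$-Lipschitz map $\Xi:\ell_2\to\ell_2$ with

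$$\|\Xi(z)\|=1,\qquad\langle\Xi(z),z\rangle\ge-1.\tag{4}$$

Both constructions use the parameters

$$A=46+6L,\quad \alpha=A\varepsilon,\quad \ell=4\delta,\quad
M=\Big\lfloor\frac{\Delta}{(100C_0A)^2\,\delta\varepsilon}\Big\rfloor,\quad
k=\Big\lfloor\Big(\frac{G}{100C_0\alpha}\Big)^2\Big\rfloor,\quad \gamma=\alpha\sqrt k .$$

By (3), $1\le M\le k\le(G/\varepsilon)^2$. The product $Mk$ lies between a positive absolute multiple of $N_0$ and $N_0/3$. Moreover

$$C_0\alpha\sqrt M\le C_0\gamma\le G/100,\qquad 20\alpha\ell M\le\Delta/2.\tag{5}$$

We split $N=MkK$ queries $w_1,\dots,w_N$ into $M$ consecutive **blocks**. Each block consists of $k$ **stages** of $K$ queries. We may assume that the queries are distinct.

If an algorithm makes fewer than $N$ calls, we count its output among the queries and pad the sequence. It then suffices to show that no query is stationary.

A unit vector is **fresh** if it is orthogonal to all queries made and all vectors chosen so far. Dimension $D\ge3N$ provides all the fresh vectors we need.

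### 5.2 Convex Functions with Prescribed Kinks

Say that a convex function $H$ **has the kink** $\zeta$ at $y$ if $\zeta\in\partial H(y)-\partial H(y)$. The kinks at a point form a convex set containing $0$, and they add when functions are added.

Summing one hinge per kink realizes $n$ orthonormal kinks with Lipschitz constant $\sqrt n$. Much less is needed when each direction is orthogonal to the earlier points.

**Theorem 2** *Let $y_1,\dots,y_n\in\mathbb R^D$, and let $e_1,\dots,e_n$ be orthonormal with $\langle e_t,y_s\rangle=0$ for $s<t$. There is a convex function $H$, with Lipschitz constant at most $1+2\sqrt{2\log n}$, that has the kink $e_t$ at $y_t$ for every $t$.*

**Proof** Put $\beta=2\sqrt{2\log n}$ and $c_{ts}=\langle e_t,y_s-y_t\rangle_+$.

*Step 1: duality.* Suppose that there are vectors $p_t$ with $\|p_t\|\le\beta$ for which the edge weights

$$\omega_{ts}=\langle p_t,y_s-y_t\rangle+c_{ts}$$

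have no directed cycle of positive weight. Let $H_s$ be the largest weight of a walk, possibly empty, that ends at $s$. Then $H_s\ge H_t+\omega_{ts}$. As in the construction of convex functions from cyclically monotone maps (Rockafellar, 1970), set

$$H(w)=\max_t\big[H_t+\langle p_t,w-y_t\rangle+\langle e_t,w-y_t\rangle_+\big].$$

Term $s$ attains the maximum at $y_s$. So $p_s$ and $p_s+e_s$ belong to $\partial H(y_s)$, as required.

Let $\pi$ range over the probability distributions on $\{1,\dots,n\}^2$ whose two marginals are equal. These include the uniform distribution on the edges of any cycle. Apply the minimax theorem to $\sum\pi_{ts}\omega_{ts}$. It shows that suitable $p_t$ exist if, for every such $\pi$,

$$\sum_{t,s}\pi_{ts}c_{ts}\le\beta\sum_r\|d_r\|,\qquad\text{where } d_r=\sum_s\pi_{rs}(y_s-y_r).\tag{6}$$

By continuity we may assume that all $\pi_{ts}$ are positive.

*Step 2: an identity for the left side of (6).* Let $(X_m)_{m\in\mathbb Z}$ be the stationary Markov chain with $(X_0,X_1)\sim\pi$. Write $\varphi_t(s)=\langle e_t,y_s\rangle$. For a bounded function $V$ of the past $(X_m)_{m\le0}$, the Markov property gives

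$$\Gamma_t(V):=\mathbb E\big[V\cdot(\varphi_t(X_1)-\varphi_t(X_0))\big]=\sum_r\mathbb E[V\mid X_0=r]\,\langle e_t,d_r\rangle.\tag{7}$$

By the ergodic theorem, $\Gamma_t(V)$ is also the long-run average of $V^{(m)}(\varphi_t(X_{m+1})-\varphi_t(X_m))$. Here $V^{(m)}$ is $V$ computed from the past at time $m$.

We use three functions of the past.

- $T_t$ is the state at the last visit to $\{1,\dots,t\}$ at a time $\le0$.
- $I_t=\mathbf 1\{T_t=t\}$.
- $Z_t=1$ if $I_t=1$, that last visit occurred at a time $<0$, and the step following it increased $\varphi_t$. Otherwise $Z_t=0$.

Call the stretch from a visit to $t$ until the next visit to $\{1,\dots,t\}$ a $t$-excursion. Let $\kappa_t$ be the long-run number, per unit time, of $t$-excursions that end below $t$. In particular $\kappa_1=0$. Let $\kappa_t'\in[0,\kappa_t]$ be the same rate, counting only those excursions whose first step increases $\varphi_t$.

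Over a $t$-excursion, $\varphi_t$ changes by $-\varphi_t(t)$ if the excursion ends below $t$, and by $0$ otherwise. The variable $I_t^{(m)}$ selects all steps of all $t$-excursions. The variable $Z_t^{(m)}$ selects all steps but the first of those that begin with an increase. Telescoping gives

$$\Gamma_t(I_t)=-\varphi_t(t)\kappa_t,\qquad
\Gamma_t(Z_t)=-\varphi_t(t)\kappa'_t-\sum_s\pi_{ts}c_{ts}.$$

For $t\ge2$ and any function $\psi$ we also have $\Gamma_t(\psi(T_{t-1}))=0$. Indeed, between consecutive visits to $\{1,\dots,t-1\}$ the multiplier is constant, while $\varphi_t$ goes from $0$ to $0$.

Take any numbers $\mu_t\in[0,1]$ and any functions $\psi_t$ with values in $[0,1]$. Choose $b_t\in[-1,1]$ with $b_t\kappa_t=\kappa_t'-\mu_t\kappa_t$, and put

$$Y_t=\mu_tI_t-Z_t,\qquad Y'_1=0,\qquad Y_t'=b_t\big(I_t-\psi_t(T_{t-1})\big)\quad(t\ge2).$$

The three identities above combine to

$$\sum_s\pi_{ts}c_{ts}=\Gamma_t(Y_t+Y_t').\tag{8}$$

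*Step 3: two martingales.* If all $d_r$ vanish, (6) follows from (7) and (8). Otherwise let $\nu$ be the distribution with $\nu_r\propto\|d_r\|$. Let $\theta_r=d_r/\|d_r\|$, with $\theta_r=0$ when $d_r=0$.

Let $\mathbb P_\nu$ be the law under which $X_0\sim\nu$ and the past has its original conditional law given $X_0$. By (7) and (8),

$$\frac{\sum_{t,s}\pi_{ts}c_{ts}}{\sum_r\|d_r\|}
=\mathbb E_\nu\sum_t\langle e_t,\theta_{X_0}\rangle(Y_t+Y'_t)
\le\mathbb E_\nu\max_r\sum_t\langle e_t,\theta_r\rangle Y_t+\mathbb E_\nu\max_r\sum_t\langle e_t,\theta_r\rangle Y'_t.\tag{9}$$

Now choose

$$\mu_t=\mathbb E_\nu[Z_t\mid I_t=1],\qquad\psi_t(r)=\mathbb E_\nu[I_t\mid T_{t-1}=r],$$

with the value $0$ when the conditioning event is null. We claim that $(Y_t)$ and $(Y'_t)$ are then martingale difference sequences in the index $t$, each for its own filtration.

Under $\mathbb P_\nu$ the reversed path $X_0,X_{-1},\dots$ is a Markov chain. Let $\tau_t$ be its hitting time of $\{1,\dots,t\}$, so that $T_t$ is its state at time $\tau_t$.

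The variable $I_t$ is determined by the reversed path up to $\tau_{t-1}$. The variables $T_1,\dots,T_{t-1}$ are determined by the path from $\tau_{t-1}$ on. By the strong Markov property,

$$\mathbb E_\nu[I_t\mid T_1,\dots,T_{t-1}]=\psi_t(T_{t-1}).$$

Since $Y'_1,\dots,Y'_{t-1}$ are functions of $T_1,\dots,T_{t-1}$, the claim holds for $Y'$.

The variable $Y_t$ has mean zero, vanishes unless $I_t=1$, and is determined by the reversed path up to $\tau_t$. On $\{I_t=1\}$ we have $\tau_s>\tau_t$ for all $s<t$. So on this event $Y_1,\dots,Y_{t-1}$ are determined by the path from $\tau_t$ on. That path starts at $t$ and is independent of what precedes it. Hence the claim holds for $Y$.

All these variables lie in $[-1,1]$, and $\sum_t\langle e_t,\theta_r\rangle^2\le1$. Let $S$ be any of the sums on the right of (9). Applying Hoeffding's lemma successively gives $\mathbb E_\nu e^{uS}\le e^{u^2/2}$ for all $u\in\mathbb R$. Each expected maximum is therefore at most $\sqrt{2\log n}$, which proves (6). ■

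Misleading gradients are usually planted by small local perturbations (Jordan et al., 2023; Tian and So, 2024). The next lemma shows that a kink is enough to convexify such a perturbation. Write $\operatorname{clip}(y,m)$ for the projection of $y$ onto $[-m,m]$.

**Lemma 4** *Let $w_1,\dots,w_N$ be distinct. Let $H$ be convex and $L_H$-Lipschitz, with the kink $\zeta_t$ at $w_t$. For $\eta>0$ and all sufficiently small $\rho>0$, the function*

$$b(w)=\sum_t\operatorname{clip}\big(\langle\zeta_t,w-w_t\rangle,\ \eta(\rho-\|w-w_t\|)_+\big)$$

*has the following properties.*

1. *It equals $\langle\zeta_t,w-w_t\rangle$ near $w_t$, vanishes outside the balls $B(w_t,\rho)$, and satisfies $|b|\le\eta\rho$.*
2. *On $B(w_t,\rho)$ we have $\partial b\subset[0,1]\zeta_t+B(0,\eta)$.*
3. *There is a convex $(L_H+2N\eta)$-Lipschitz function $h_b$ such that $b+h_b$ is convex.*

**Proof** Take $\rho$ small enough that the balls are disjoint. Item 1 is immediate. Item 2 follows from the Clarke rule for maxima and minima.

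For item 3, choose $p_t$ with $p_t\pm\zeta_t/2\in\partial H(w_t)$. Put

$$\tilde H(w)=H(w)+2\eta\sum_s\|w-w_s\|,\qquad
\tilde p_t=p_t+2\eta\sum_{s\ne t}\frac{w_t-w_s}{\|w_t-w_s\|}.$$

With $z=w-w_t$, we have

$$\tilde H(w)\ge\tilde H(w_t)+\langle\tilde p_t,z\rangle+\tfrac12|\langle\zeta_t,z\rangle|+2\eta\|z\|.\tag{10}$$

Define the convex functions

$$Q_t^\pm(w)=\tilde H(w_t)+\langle\tilde p_t,z\rangle+\max\Big(\pm\tfrac12\langle\zeta_t,z\rangle+\eta\max(\rho,\|z\|),\ \mp\tfrac12\langle\zeta_t,z\rangle+\eta\|z\|\Big).$$

They are $(L_H+2N\eta)$-Lipschitz, and $Q_t^+-Q_t^-$ is the $t$th term of $b$.

For $s\ne t$, inequality (10) gives $Q_t^\pm(w_s)\le\tilde H(w_s)-\eta\|w_s-w_t\|$, whereas $Q_s^\pm(w_s)\ge\tilde H(w_s)$. This margin and the Lipschitz constants do not depend on $\rho$. So for small $\rho$, index $s$ attains both $\max_tQ_t^+$ and $\max_tQ_t^-$ throughout $B(w_s,\rho)$. Outside the balls, $Q_t^+=Q_t^-$ for all $t$. Hence $b=\max_tQ_t^+-\max_tQ_t^-$, and we take $h_b=\max_tQ_t^-$. ■

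### 5.3 Lower Bound without the Decomposition

We now combine these tools to prove the main lower bound.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Assume (3), $\;0\le\lambda\delta\le\varepsilon$, $\;\Lambda\ge G\sqrt{\log(G/\varepsilon)}$ and $D\ge N_0\Lambda/G$. Consider any deterministic algorithm that makes at most*

$$c\,N_0\,\frac{\Lambda/G}{\sqrt{\log(G/\varepsilon)}}$$

*black-box calls. There is a risk satisfying A1 and A2, with a $\Lambda/2$-Lipschitz $h$, on which its output is not $(\delta,\varepsilon)$-stationary. The risk can be taken affine near every query. The bound therefore also holds for any oracle that depends only on the germ of $f$ at the query.*

**Proof** Let $K=\lfloor\Lambda/(G\sqrt{\log(G/\varepsilon)})\rfloor$ and $r=3L\delta$. For small $c$ the algorithm makes fewer than $N=MkK$ calls, and $D\ge3N$.

*The misleading directions.* At the start of a stage let $U=\{0\}\subset\ell_2$, and let $J:U\to\mathbb R^D$ be the trivial linear isometry. At a query $w_t$, compute $z_t=J^*w_t\in U$. If $\Xi(z_t/r)\notin U$, enlarge $U$ by one dimension so that it contains this vector, and extend $J$ isometrically using a fresh vector. Put

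$$\xi_t=J\,\Xi(z_t/r).$$

Fresh vectors are orthogonal to the queries already made. So $z_t=J^*w_t$ remains true for the final $J$ of the stage. Using (4), the unit vectors $\xi_t$ satisfy:

- **(a)** $\xi_t$ is orthogonal to the queries of earlier stages and to the vectors $\xi_s$ of other stages;
- **(b)** $\langle\xi_t,w_t\rangle\ge-r$;
- **(c)** if $s$ and $t$ are in the same stage and $\|w_s-w_t\|\le3\delta$, then $\|\xi_s-\xi_t\|\le1$, and hence $\langle\xi_s,\xi_t\rangle\ge1/2$.

For $\lambda=0$ one fresh vector per stage would do. Property (b) prevents the algorithm from cancelling $\xi_t$ with the gradient of the regularizer.

*The answers.* At the end of block $j$ choose a fresh vector $v_j$. All $v_j$ are then orthogonal to all $\xi_t$. Let

$$x_j(w)=\langle v_j,w\rangle/\ell,\qquad F(w)=-\alpha\ell P(x(w)).$$

A query $w_t$ of block $j$ has $x_j=\dots=x_M=0$. So $x(w_t)$ is known when the query is made. With $\sigma_t=|\sigma(x_{j-1}(w_t))|$, we declare

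$$R(w_t)=F(w_t),\qquad \nabla R(w_t)=-\alpha\sum_{i<j}\partial_iP(x(w_t))\,v_i+\sigma_t\gamma\,\xi_t ,$$

and answer accordingly for $f$. This uses no vector chosen later. By Lemma 3, the declared gradient equals $\nabla F(w_t)+\zeta_t$, where

$$\zeta_t=\sigma_t(\gamma\xi_t+\alpha v_j).$$

*A risk consistent with the answers.* Fix $m\in\{1,\dots,K\}$ and take the $m$th query of each of the $Mk$ stages. By (a), Theorem 2 applies to these points and their directions $\xi_t$. Since $Mk\le(G/\varepsilon)^4$, it gives a convex function $H^{(m)}$ with Lipschitz constant at most $7\sqrt{\log(G/\varepsilon)}$. The function

$$H(w)=\gamma\sum_{m=1}^KH^{(m)}(w)+\alpha\sum_{j=1}^M|\langle v_j,w\rangle|$$

has the kink $\zeta_t$ at $w_t$ for every $t$. By (5), its Lipschitz constant is at most $(7\Lambda+G)/100$.

Apply Lemma 4 with $\eta=\varepsilon/N$ and a small $\rho\le\delta/2$, and let $R=F+b$. This risk is smooth near each query and reproduces all the answers. Its Lipschitz constant is at most

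$$C_0\alpha\sqrt M+\gamma+\alpha+\eta\le G/25.$$

Also $f(0)-\inf f\le R(0)-\inf R\le\Delta/2+2\eta\rho<\Delta$. Finally, let

$$h=h_b+\alpha\ell C_0\sum_j\Omega(x_j).$$

By Lemmas 3 and 4, both $h$ and $R+h$ are convex. The Lipschitz constant of $h$ is at most

$$(7\Lambda+G)/100+2\varepsilon+5C_0\alpha\sqrt M\le0.15\,\Lambda.$$

So A1 and A2 hold.

*No query is stationary.* Let $\hat w$ be a query, so that $x_M(\hat w)=0$. Let $j\ge1$ be the first index with $|x_j(\hat w)|\le3$. On $B(\hat w,2\delta)$ we have $|x_{j-1}|\ge2$ and $|x_j|\le4$.

Call a query *near* if it lies in $B(\hat w,3\delta/2)$. Only near queries affect $b$ on $B(\hat w,\delta)$. From each stage of block $j$ that contains a near query, select one such query. Let $\mathcal S$ be the set of selected indices, and put

$$\bar u=\frac1{\sqrt k}\sum_{s\in\mathcal S}\xi_s,\qquad u=\bar u-v_j .$$

Then $\|\bar u\|\le1$ and $\|u\|\le\sqrt2$. For $w\in B(\hat w,\delta)$ we bound the three parts of $\partial f(w)$ in the direction $u$.

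- *The chain.* By Lemma 3, $\langle u,\nabla F(w)\rangle=\alpha\,\partial_jP(x(w))\ge\alpha$.

- *The perturbation.* If $t$ is not in block $j$, then $\langle u,\zeta_t\rangle=0$. If $t$ is a near query of block $j$, then $\sigma_t=1$, and (a) and (c) give $\langle u,\zeta_t\rangle\ge\alpha/2-\alpha$. Hence $\langle u,q\rangle\ge-\alpha/2-2\varepsilon$ for all $q\in\partial b(w)$.

- *The regularizer.* We have $|\langle v_j,w\rangle|\le16\delta$. If $\mathcal S$ is not empty, let $s$ be its first element. By (a) and (b), $\langle\bar u,w_s\rangle\ge-r$. Also $\|w-w_s\|\le3\delta$. In all cases, $\langle u,\lambda w\rangle\ge-(19+3L)\varepsilon$.

Adding these bounds, every $a\in\partial f(w)$ satisfies

$$\langle u,a\rangle\ge(A/2-21-3L)\,\varepsilon=2\varepsilon.$$

So every convex combination of such subgradients has norm at least $\sqrt2\,\varepsilon$.

*Local oracles.* Let $E_t$ be the first-order Taylor remainder of $F$ at $w_t$. Subtract from $R$ the functions $E_t(w)\chi(\|w-w_t\|/\rho')$, where $\chi$ is a smooth cutoff equal to $1$ near $0$ and supported in $[-1,1]$. This makes $R$ affine near each query without changing the answers.

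As $\rho'\to0$, each correction has value $O(\rho'^2)$, gradient $O(\rho')$ and Hessian $O(1)$. It is convexified by a fixed multiple of the radial function that equals $\frac12\|w-w_t\|^2$ on $B(w_t,\rho')$ and grows with slope $\rho'$ outside. This adds $O(\rho')$ to the Lipschitz constant of $h$. All the estimates above have slack, so they persist for small $\rho'$. ■

### 5.4 Lower Bound with the Decomposition

The function $h$ above was built after the run, so it could not have been shown to the algorithm. We now fix $h$ in advance. A one-dimensional bisection adversary of a standard kind then sustains each stage for a logarithmic number of queries. The work lies in making this cost recur in every stage.

**Lemma 5** *Let $s\ge0$ and $\tau>0$. One can assign values to $K$ adaptively chosen real queries so that they are eventually interpolated by a function $\psi$ with the following properties:*

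- *$\psi(y)=y$ on $[-s,s]$, and $|\psi|\le s+\tau$ everywhere;*
- *$0\le\psi'\le1$, with $\psi'=1$ on $[-s,s]$ and at every query;*
- *$\psi'$ is $2^K/\tau$-Lipschitz.*

**Proof** Answer queries in $[-s,s]$ by the identity. Outside this interval we maintain gaps. Each gap has a prescribed increase of $\psi$, called its rise, which is at most its length. Initially the gaps are the two half-lines, each with rise $\tau$.

A new query splits a gap with rise $d$ into two parts. Give the shorter part the smaller of its length and $d/2$, and give the longer part the rest. This fixes the value at the query. By induction, after $t$ queries every rise is at most the length of its gap. Moreover it either equals that length or is at least $\tau2^{-t}$.

At the end, on each gap set $\psi'(y)=(1-\operatorname{dist}(y)/\varrho)_+$, where $\operatorname{dist}(y)$ is the distance to the finite endpoints of the gap. Choose $\varrho\in(0,\infty]$ so that the integral equals the rise. If the rise equals the length, then $\varrho=\infty$. Otherwise $\varrho\ge\tau2^{-K}$, because the integral is at most $\varrho$. ■

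**Theorem 4** *There is an absolute constant $c>0$ with the following property. Assume (3), $\;\lambda=0$, $\;\Lambda/G\ge(G/\varepsilon)^9$ and $D\ge N_0\log_2(\Lambda/G)$. Consider any deterministic algorithm that makes at most $cN_0\log(\Lambda/G)$ calls to the decomposition oracle. There is a risk satisfying A1 and A2 on which its output is not $(\delta,\varepsilon)$-stationary. The risk has a $\Lambda/\delta$-Lipschitz gradient, and $h=\frac\Lambda{2\delta}\|w\|^2$.*

**Proof** Since $h$ is fixed, we only need to answer queries about $f=R$. Let $K=\lfloor\frac19\log_2(\Lambda/G)\rfloor\ge1$. For small $c$ the algorithm makes fewer than $N=MkK$ calls, and $D\ge3N$.

*The risk.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Let

$$m_j(x)=\big(1-\chi(x_{j-1})\big)\,\chi\big(2\|(x_j,\dots,x_M)\|\big).$$

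At any point, at most one $m_j$ is nonzero. The others have zero gradient there, because they are nonnegative. Each $m_j$ is even in every coordinate. Its gradient and Hessian are bounded by an absolute constant $C_1\ge1$. Put $\tau_0=1/(4C_0C_1)$ and $\tau=\tau_0/k$.

We use orthonormal vectors $v_j$ and $e_{j,i}$, for $j\le M$ and $i\le k$. We also use functions $\psi_{j,i}$ given by Lemma 5 with $s=(i-1)\tau$. Define

$$x_j=\langle v_j,w\rangle/\ell,\qquad z_{j,i}=\sqrt k\,\langle e_{j,i},w\rangle/\ell\quad(i\le k),\qquad z_{j,k+1}=x_j,$$

$$Y_{j,1}=z_{j,1},\qquad Y_{j,i+1}=z_{j,i+1}+\psi_{j,i}(Y_{j,i}-z_{j,i+1}),$$

$$X_j=x_j+m_j(x)\,(Y_{j,k+1}-x_j),\qquad f(w)=-\alpha\ell P(X_1,\dots,X_M).$$

Then $|Y_{j,k+1}-x_j|\le\tau_0$. By induction on $i$, the vector $\ell\nabla Y_{j,i}$ lies in

$$\mathcal C_j=\operatorname{conv}\{v_j,\sqrt k\,e_{j,1},\dots,\sqrt k\,e_{j,k}\}.$$

It follows that at every point

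$$\ell\nabla X_j=v_j\ \text{ for all but at most one } j,\qquad \ell\nabla X_j\in\mathcal C_j+B(0,C_1\tau_0)\ \text{ for that } j.\tag{11}$$

So $\|\nabla f\|\le C_0\alpha\sqrt M+C_0\gamma+\alpha/4\le G$. Together with (5), this gives A1.

Each step of the recursion increases the Lipschitz constant of $\nabla Y_{j,i}$ by at most $4k\,2^K/(\tau\ell^2)$. Thus $\nabla X_j$ is $O(k^32^K/\ell^2)$-Lipschitz. By the chain rule and Lemma 3, the Lipschitz constant of $\nabla f$ is at most

$$C\,\frac\alpha\ell\,Mk^32^K\le C'\,\frac G\delta\Big(\frac G\varepsilon\Big)^72^K\le\frac G\delta\Big(\frac G\varepsilon\Big)^82^K\le\frac\Lambda\delta .$$

Here $C$ and $C'$ are absolute constants, and we take $c_0\le1/C'$. This gives A2.

*The answers.* Choose $e_{j,i}$ fresh at the start of stage $i$ of block $j$, and choose $v_j$ fresh at the end of block $j$. The function $\psi_{j,i}$ is built during its own stage and is fixed afterwards.

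Consider a query in that stage. The coordinates $z_{j,i+1},\dots,z_{j,k+1}$ and those of later blocks vanish. The value and gradient of $Y_{j,i}$ are known. Submit this value to the adversary of Lemma 5.

Since $\psi'_{j,i}=1$ at the submitted value, we get $\nabla Y_{j,i+1}=\nabla Y_{j,i}$. Since $|Y_{j,i+1}|\le i\tau$, the later functions of the block change neither the value nor the gradient. So $Y_{j,k+1}$ and its gradient are known.

We have $|X_j|\le\tau_0$ and $X_{j'}=0$ for $j'>j$, so all the values $X_{j'}$ are known. It remains to check each term $\partial_{j'}P(X)\,\nabla X_{j'}$ of the gradient.

- For $j'>j$, Lemma 3 gives $\partial_{j'}P(X)=0$.
- For $j'=j$, it gives $\partial_jP(X)=|\sigma(X_{j-1})|$. If this is nonzero, then $|x_{j-1}|>3/4$. Hence $m_j=1$ near the query, and $\nabla X_j=\nabla Y_{j,k+1}$.
- For $j'<j$, the gradient $\nabla X_{j'}$ is known, because the partial derivatives of $m_{j'}$ along zero coordinates vanish.

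Thus the answer does not depend on any later choice.

*No query is stationary.* For a query $\hat w$, let $j\ge1$ be the first index with $|x_j(\hat w)|\le3$. On $B(\hat w,\delta)$ we have $|X_{j-1}|\ge2$ and $|X_j|\le4$, so $\partial_jP(X)\ge1$. The vector

$$u=-v_j-\frac1{\sqrt k}\sum_ie_{j,i}$$

has norm $\sqrt2$. Its inner product is $-1$ with every point of $\mathcal C_j$, and $0$ with every point of the other sets $\mathcal C_{j'}$. By (11), throughout the ball,

$$\langle u,\nabla f\rangle\ge\alpha-\sqrt2\,\alpha C_0C_1\tau_0>\alpha/2>\sqrt2\,\varepsilon .$$

So $\hat w$ is not $(\delta,\varepsilon)$-stationary. ■

### 5.5 Summary of Results and Discussion

**The separation.** In the range of Theorem 3, the deterministic black-box complexity exceeds the complexity with a decomposition by a factor of order at least

$$\frac{\Lambda/G}{\log(2\Lambda/G)\,\sqrt{\log(G/\varepsilon)}} .$$

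Complete local knowledge of $f$ does not close this gap. One extra number per query, the value of $h$, does.

**Regularized risks.** For $\lambda>0$, A1 holds with $\Delta=G^2/(2\lambda)$ for every $G$-Lipschitz risk. At the natural radius $\delta=\varepsilon/\lambda$, condition (3) holds for small $\varepsilon/G$, and $N_0=\frac12(G/\varepsilon)^4$.

If $R$ is convex, an objective gap of $\varepsilon^2/(2\lambda)$ places a point within $\delta$ of the minimizer. The convex regularized bundle method reaches this gap in $O((G/\varepsilon)^2)$ calls (Smola et al., 2008). Theorem 3 shows that no deterministic black-box repair of NRBM can guarantee stationarity at this convex rate.

**Smooth functions.** Theorem 4 also concerns functions with a Lipschitz gradient. When the smoothness constant is large, the logarithmic factor in the deterministic rate of Jordan et al. (2023) must multiply the whole of $N_0$.

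**Limits of the results.** The black-box bounds differ by the factor $\sqrt{\log(G/\varepsilon)}$, which does not depend on $\Lambda$. Theorem 4 is proved only for $\lambda=0$ and polynomially large $\Lambda/G$. Both lower bounds require high dimension.

## 6. Conclusion

We studied how much a deterministic optimizer gains from a concave-convex decomposition of the risk. With any decomposition, a method that stores a constant number of vectors matches the randomized rate, up to a logarithm of the size of the concave part. Without one, the cost grows linearly with that size. A generic solver that is to avoid this cost in the worst case must either randomize or use non-local information about the risk.

Two questions remain open. The first is to close the $\sqrt{\log(G/\varepsilon)}$ gap in the black-box bounds. The second is to determine how both complexities change when the dimension is small compared with $N_0$.
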